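# ON THE OPTIMAL CONTROL OF TAME IMPLICIT SYSTEMS WITHOUT RANK CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\int_0^1L(x,\dot x)\,dt$ over the absolutely continuous solutions of $F(x,\dot x)=0$ with fixed endpoints. Petit reduced this problem locally to an explicit control problem under a chain of constant rank hypotheses. We remove these hypotheses when the data are semialgebraic or, more generally, definable in an o-minimal structure. The problem is then globally equivalent to an explicit one on finitely many strata, with a growth estimate that allows unbounded velocities. Every strong local minimum satisfies the Pontryagin maximum principle, relative to its stratum, on each component of an open dense set of times. Every admissible trajectory can be replaced, at the same cost, by one that is $C^k$ on an open dense set, for any given finite $k$, and analytic there in the semialgebraic case. Strict strong local minima have this regularity themselves.

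## 1. Introduction

Let
$$F(x,\dot x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$
be an implicit differential equation. Only the set $M=F^{-1}(0)\subset T\mathbb R^n$ matters, and we also allow it to be described by inequalities. A *trajectory* of $M$ is an absolutely continuous arc with $(x(t),\dot x(t))\in M$ a.e. Given $L:M\to\mathbb R$, a trajectory on $[0,1]$ is *admissible* if $x(0)=a$, $x(1)=b$ and $L(x,\dot x)$ is integrable. The implicit Lagrange problem is
$$\mathcal P\qquad \min J(x),\qquad J(x)=\int_0^1L(x(t),\dot x(t))\,dt,\quad x\text{ admissible}.$$
An admissible $\bar x$ is a *strong local minimum* if $J(\bar x)\le J(x)$ for all admissible $x$ uniformly close to $\bar x$. It is *strict* if, among these $x$, equality holds only for $x=\bar x$.

Let $\pi:T\mathbb R^n\to\mathbb R^n$ be the projection. Following Rabier and Rheinboldt [16], Petit [14] forms, locally, the chain
$$M_0=M,\qquad W_j=\pi(M_j),\qquad M_{j+1}=M_j\cap TW_j .$$
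He calls (1.1) well-posed when transversality and constant rank conditions hold at every step and the limit $C(M)$ is not empty. Near each of its points, $C(M)$ is then the image of a controlled vector field, and $\mathcal P$ becomes locally an explicit problem [14, Theorems 2.4–2.7].

This result has three restrictions. The rank conditions fail for simple polynomial equations [14, Example 3.20]. The explicit problem sees only nearby velocities. Finally, the velocity of the minimum must stay in a small neighborhood during some time interval, which is guaranteed at points of continuity of $\dot{\bar x}$ but not for a merely integrable velocity.

Later necessary conditions also rest on regularity hypotheses. Kunkel and Mehrmann [12] treat any index under constant rank conditions. Devdariani and Ledyaev [8] and Clarke and de Pinho [6] use constraint qualifications, which Li and Ye [13] weaken to a weak basic qualification together with calmness. For nonregular mixed constraints and bounded controls, conditions ensuring nondegenerate multipliers are studied in [1]. On the geometric side, Cendra, Etchechoury and Ibort [5] reduce analytic implicit equations to equations of constant rank by desingularization. They work with subanalytic curves and do not treat optimality.

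We assume only that $M$ and $L$ are definable in an o-minimal structure. The set $M$ may be singular, unbounded or non-closed, and $L$ may be discontinuous. We obtain:

- a global explicit form on finitely many strata (Theorem 2.3);
- the maximum principle for every strong local minimum, on an open dense set of times, with the maximum taken over all allowed velocities tangent to the stratum (Theorem 2.4);
- smoothness on an open dense set for strict minima, and for a suitable replacement of any admissible trajectory (Theorem 2.5).

For closed $M$ and continuous $L$, Theorem 2.6 gives necessary conditions on strata that involve no choice. Under their hypotheses, [6, 8, 12, 13] produce one adjoint arc on the whole interval. We produce one on each interval spent in a stratum, and we claim no junction conditions.

The resulting explicit problem is stratified, in the spirit of Bressan and Hong [4]. It is built from the Yomdin–Gromov parametrization in the form of Pila and Wilkie [15]. Daniilidis and Pang [7] proved that closed-valued tame multifunctions are generically strictly continuous. Proposition 3.4 gives more, namely a smooth parametrization whose derivative grows at most linearly at infinity. This is what makes the adjoint equation integrable.

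Theorem 2.5 is modelled on Sussmann's theorem [17] for explicit analytic systems with a scalar input entering linearly; see also [18, 19]. The idea of lifting a trajectory to the cotangent bundle and stratifying there is his. Characteristic distributions on such strata are used in [2].

## 2. Definitions and main results

Fix an o-minimal expansion of the real field [9, 10] and an integer $k\ge3$. The reader may take "definable" to mean "semialgebraic". **Throughout, $M$ and $L$ are definable.**

A *stratum* is a connected definable $C^{k+1}$ submanifold $S\subset\mathbb R^n$ that some coordinate projection maps diffeomorphically onto an open subset of $\mathbb R^d$, $d=\dim S$. Derivatives along $S$ are taken in this chart.

**Definition 2.1.** An *explicit form* on a stratum $S$ consists of a definable open set $O\subset\mathbb R^{n+2}$, possibly empty, and a definable controlled vector field $\chi(x,u)=(x,f(x,u))$ on $S\times O$ such that:

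(a) $\chi(S\times O)=M\cap TS$;

(b) $f$ and $\ell=L\circ\chi$ are of class $C^k$;

(c) for $g=(f,\ell)$ and some locally bounded function $c$ on $S$,
$$|D_xg(x,u)|\le c(x)\,(1+|g(x,u)|)\qquad\text{on }S\times O. \tag{2.1}$$

Gronwall's lemma along segments turns (2.1) into
$$|g(x',u)-g(x,u)|\le C\,(1+|g(x,u)|)\,|x'-x|. \tag{2.2}$$
This holds for $x,x'$ near any given point, with $C$ independent of $u$.

**Definition 2.2.** An *explicit stratification* is a finite partition of $\mathbb R^n$ into strata $S_i$ with explicit forms $(O_i,f_i,\ell_i)$. A time $t\in(0,1)$ is *regular* for an arc $x$ if $x$ stays in one stratum near $t$.

The theorems below are proved in subsection 5.1.

**Theorem 2.3. (Global equivalence)** *An explicit stratification exists. For any explicit stratification, an absolutely continuous arc $x$ is a trajectory of $M$ if and only if there is a measurable control $u$ such that, for each $i$ and almost every $t$ with $x(t)\in S_i$,*
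$$u(t)\in O_i,\qquad \dot x(t)=f_i(x(t),u(t)).$$
*At these times $L(x,\dot x)=\ell_i(x,u)$. The regular times of every trajectory form an open dense subset of $[0,1]$.*

The implicit and explicit problems therefore have the same admissible trajectories, costs and minima. On a stratum $S$ with explicit form $(O,f,\ell)$, put
$$H^{\psi_0}(x,\psi,u)=\psi f(x,u)+\psi_0\,\ell(x,u),\qquad \psi\in T_x^*S .$$

**Theorem 2.4. (Maximum principle)** *Fix an explicit stratification. Let $\bar x$ be a strong local minimum of $\mathcal P$ and $\bar u$ a corresponding control.*

*(a) Let $I$ be a component of the set of regular times and $S$ the stratum containing $\bar x(I)$. There are $\psi_0\in\{0,-1\}$ and a locally absolutely continuous covector $\psi(t)\in T^*_{\bar x(t)}S$, with $(\psi_0,\psi(t))\ne0$ for all $t\in I$, such that a.e. on $I$*
$$\dot\psi=-D_xH^{\psi_0}(\bar x,\psi,\bar u), \tag{2.3}$$
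$$\psi\dot{\bar x}+\psi_0L(\bar x,\dot{\bar x})=\max\{\psi p+\psi_0L(\bar x,p):(\bar x,p)\in M\cap TS\}. \tag{2.4}$$
*The value in (2.4) is a.e. equal to a constant on $I$.*

*(b) For almost every $t\in[0,1]$, regular or not, (2.4) holds at $t$ for some nonzero pair $(\psi_0,\psi)$ with $\psi_0\le0$ and $\psi\in T^*_{\bar x(t)}S$, where $S$ is the stratum containing $\bar x(t)$.*

**Theorem 2.5. (Regularity)** *For every admissible $\bar x$ and every $\varepsilon>0$ there is an admissible $x$, with $J(x)=J(\bar x)$ and $\|x-\bar x\|_\infty<\varepsilon$, that is $C^k$ on an open dense subset of $[0,1]$. If the structure has analytic cell decomposition, as in the semialgebraic and globally subanalytic cases, "$C^k$" can be replaced by "analytic".*

*Consequently every strict strong local minimum has this regularity. If $\mathcal P$ has a solution, it has one with this regularity.*

Explicit stratifications are not unique, and unnecessary strata weaken Theorem 2.4. There is also a canonical partition. For a submanifold $S$ and $x\in S$, put
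$$E_x=\{(p,L(x,p)):(x,p)\in M\cap TS\}.$$
We say that $\mathcal P$ is *Lipschitz along $S$* near $x_0$ if there is $C$ such that, for $x,x'\in S$ near $x_0$,
$$\forall e\in E_x\quad\exists e'\in E_{x'}:\qquad |e'-e|\le C(1+|e|)\,|x'-x|. \tag{2.5}$$
Start with $Z_n=\mathbb R^n$. Let $\Sigma_d$ be the set of points of $Z_d$ near which $Z_d$ is a $C^3$ submanifold of dimension $d$ along which $\mathcal P$ is Lipschitz. Put $Z_{d-1}=Z_d\setminus\Sigma_d$.

**Theorem 2.6. (Intrinsic form)** *The sets $\Sigma_0,\dots,\Sigma_n$ are definable submanifolds, possibly empty, that partition $\mathbb R^n$. Every trajectory stays in one of them near each time of an open dense set.*

*Suppose also that $M$ is closed and $L$ is continuous. Let $\bar x$ be a strong local minimum with $\bar x([t_0,t_1])\subset S=\Sigma_d$. Then there are $\psi_0\le0$ and an absolutely continuous $\psi(t)\in T_{\bar x(t)}S\subset\mathbb R^n$, with $(\psi_0,\psi(t))$ never zero, that satisfy (2.4) and*
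$$\dot\psi\in\operatorname{co}\{\eta:(\eta,\psi,\psi_0)\in\operatorname{Nor}_E(\bar x,\dot{\bar x},L(\bar x,\dot{\bar x}))\}$$
*a.e. on $[t_0,t_1]$. Here $E=\{(x,e):x\in S,\ e\in E_x\}$ and $\operatorname{Nor}$ is the limiting normal cone.*

**Remark 2.7.** a) The results apply to Lipschitz minima for arbitrary real analytic $F$ and $L$. Indeed, intersecting $M$ with a large closed ball makes the data globally subanalytic. The maximum in (2.4) is then restricted to that ball.

b) Definability cannot be replaced by smoothness. Let $\gamma$ be $C^1$ and nowhere twice differentiable, and let $G\in C^\infty(\mathbb R^2)$ vanish exactly on its graph. For $F=(G(x),\dot x_1-1)$, the arc $(t,\gamma(t))$ is the only trajectory joining its endpoints. No piece of it is $C^2$ or lies in a $C^2$ submanifold contained in $\pi(M)$.

c) The regular times need not have full measure. Take $\dot x^2=4x$, $L=0$ and $\bar x(t)=\operatorname{dist}(t,K)^2$, where $K$ is a Cantor set of positive measure. No time in $K$ is regular.

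d) In contrast with [14], the control representing a trajectory need not be unique.

**Example 2.8.** The equations $x_1=0$, $\dot x_1+x_2+\dot x_3^2=0$ are not well-posed [14, Example 3.20]. Take $L=|\dot x|^2$. Only two strata need carry velocities. On the line $\{x_1=x_2=0\}$ we have $f=0$. On $S=\{x_1=0,\ x_2<0\}$ we have
$$f=(0,u,\pm\sqrt{-x_2}),\qquad \ell=u^2-x_2,$$
where the sign is part of the control.

On an arc of a minimum in $S$, $\psi_3$ is constant and $\dot\psi_2=|\psi_3|/(2\sqrt{-x_2})+\psi_0$. If $\psi_0=0$, then (2.4) gives $\psi_2=0$, hence $\psi_3=0$, which is excluded. So $\psi_0=-1$, $\psi_2=2\dot x_2$, and
$$2\ddot x_2=\frac{|\psi_3|}{2\sqrt{-x_2}}-1 .$$

## 3. Geometry of definable constraints

### 3.1. Definable sets

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be definable and open. A definable subset is *large* if its complement has dimension less than $d$, or equivalently empty interior. A property holds for *generic* $x$ if it holds on a large open subset. We use the following standard facts [9, 10].

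- For each finite $r$, definable sets have finite decompositions into $C^r$ cells, and definable maps are generically $C^r$. A $C^{k+1}$ cell is a stratum.
- The frontier of a nonempty definable set has smaller dimension than the set.
- Definable families of nonempty sets have definable selections. Definable maps are Borel.
- A definable function of one variable has a limit, possibly infinite, at $+\infty$.
- A large subset of a product of open sets has large fibres over generic points.

We also use the following theorem [15, Theorem 2.3 and Corollary 5.2]. We have rescaled it and added dummy variables so that all maps are defined on $Q=(0,1)^m$.

**Theorem 3.1. (Uniform parametrization)** *Let $r\ge1$ and let $X\subset Y\times[-1,1]^m$ be definable. There are finitely many definable maps $\phi_j:Y\times Q\to\mathbb R^m$ such that $X_y=\bigcup_j\phi_j(y,Q)$ whenever $X_y\neq\emptyset$. Each $\phi_j(y,\cdot)$ is $C^r$, and its derivatives of orders $0,\dots,r$ are bounded independently of $y$.*

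This theorem gives no regularity in $y$, and it concerns bounded sets. We deal with these two points in turn.

### 3.2. Dependence on the parameter

**Lemma 3.2.** *Let $h$ be a bounded definable map on $\Omega\times(1,\infty)$. For generic $x$, the map $h$ is $C^1$ near $(x,R)$ for all large $R$, and $|D_xh|+R|\partial_Rh|$ stays bounded as $R\to\infty$.*

*Proof.* We may take $h$ scalar. It is $C^1$ on a large open set, whose generic fibre is cofinite. The limit of $R\,\partial_Rh(x,R)$ exists, and it is zero because $h$ is bounded.

Suppose the assertion on $D_xh$ fails. After possibly changing the sign of $h$, there is an $i$ such that $\partial_{x_i}h(x,R)\to+\infty$ for all $x$ in some open set. Choose a definable $R_0(x)$ beyond which $h$ is $C^1$ and $\partial_{x_i}h\ge0$. On some ball, $R_0$ is bounded. By Fatou's lemma, the integral of $\partial_{x_i}h(\cdot,R)$ along a segment of this ball parallel to the $i$-th axis tends to $+\infty$. This contradicts the boundedness of $h$. ∎

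The first step of the next proof adapts an argument of [15, Section 4].

**Lemma 3.3.** *Let $r\ge1$ and let $\phi$ be a definable map on $\Omega\times Q$. Suppose that each $\phi(x,\cdot)$ is $C^{2r}$ with bounded derivatives of orders $0,\dots,2r$. Then there is a large open $\Omega'\subset\Omega$ such that $\phi$ is $C^r$ on $\Omega'\times Q$ and $\sup_u|D_x\phi(x,u)|$ is locally bounded on $\Omega'$.*

*Proof.* The $C^{2r}$ norm $\nu(x)$ of $\phi(x,\cdot)$ is definable, hence generically $C^r$. Dividing by $1+\nu$, we may assume that the bounds are uniform in $x$.

*Step 1.* Let $g$ be definable on $\Omega\times Q$ and $C^1$ in $u$, with $g$ and $D_ug$ bounded. We show that, on a large open set, $g$ is locally Lipschitz in $x$ uniformly in $u$.

Let $G$ be a large open set on which $g$ is $C^1$. Shrink $\Omega$ so that every fibre $G_x$ is dense in $Q$. Since $g$ is uniformly Lipschitz in $u$ and continuous at the points of $G$, it is continuous on $\Omega\times Q$. Put
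$$\beta(x)=\sup_{u\in G_x}|D_xg(x,u)|.$$
If $\beta=\infty$ on an open set, choose there a definable $u(x,R)\in G_x$ at which $|D_xg|>R$. Apply Lemma 3.2 to $u(x,R)$ and to $h(x,R)=g(x,u(x,R))$. The identity
$$(D_xg)(x,u(x,R))=D_xh-D_ug\,D_xu$$
then gives a contradiction for generic $x$. Thus $\beta$ is finite and continuous on a large open set.

Take a ball on which $\beta\le C$. By Fubini's theorem and o-minimality, for almost all $(x,x',u)$ with $x,x'$ in this ball, the segment $[x,x']\times\{u\}$ has only finitely many points outside $G$. For these triples, $|g(x,u)-g(x',u)|\le C|x-x'|$. By continuity, this holds for all triples.

*Step 2.* Let $r=1$. Apply Step 1 to $\phi$ and to $D_u\phi$. Locally in $x$, the difference quotients of $\phi$ with respect to $x_i$ are then uniformly bounded and uniformly Lipschitz in $u$. They converge for $u$ in the dense set $G_x$, hence for all $u$.

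So $D_x\phi$ exists everywhere, and it is bounded and Lipschitz in $u$, locally uniformly in $x$. Being continuous at the points of $G$, it is continuous everywhere. The same is true of $D_u\phi$, so $\phi$ is $C^1$.

*Step 3.* Let $r>1$. Apply Step 2 to each $\partial_u^\alpha\phi$ with $|\alpha|\le2r-2$. By Schwarz's theorem, $\partial_u^\alpha D_x\phi=D_x\partial_u^\alpha\phi$. Hence $D_x\phi$ and $D_u\phi$ satisfy the hypothesis with $r-1$ in place of $r$. By induction they are $C^{r-1}$ over a large open set. ∎

### 3.3. Unbounded fibres

**Proposition 3.4.** *Let $E\subset\Omega\times\mathbb R^m$ be definable. There are finitely many disjoint definable open sets $\Omega'\subset\Omega$, with large union, each having the following property. There are a definable open set $O\subset\mathbb R^{m+1}$, a definable $C^k$ map $g:\Omega'\times O\to\mathbb R^m$ and a locally bounded function $c$ such that*
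$$g(x,O)=E_x,\qquad |D_xg|\le c(x)(1+|g|).$$

*Proof.* Apply Theorem 3.1, with $r=2k$, to the family
$$X_{x,R}=\{e/R: e\in E_x,\ |e|=R\},\qquad R>1 .$$
By Lemma 3.3, with parameter $(x,R)$, the resulting maps $\phi_j(x,R,u)$ are $C^k$ on $A\times Q$ for a large open $A\subset\Omega\times(1,\infty)$. Moreover
$$\gamma_j(x,R)=\sup_u\big(|D_x\phi_j|+R|\partial_R\phi_j|\big)$$
is finite on $A$.

Choose a definable $u_j(x,R)\in Q$ that attains this supremum to within $1$ on $A$. Apply Lemma 3.2 to $u_j$ and to $\phi_j(x,R,u_j(x,R))$. Since $D_u\phi_j$ is bounded, the chain rule shows that $\gamma_j(x,R)$ stays bounded as $R\to\infty$, for generic $x$.

Thus, on a large open set, there are a definable $C^k$ function $R_0>1$ and a continuous function $c_0$ such that
$$(x,R)\in A\quad\text{and}\quad\gamma_j(x,R)\le c_0(x)\qquad\text{for }R>R_0(x).$$
We can also require that, for each $x$, the sets $X_{x,R}$ with $R>R_0(x)$ are all empty or all nonempty. Where they are nonempty, put
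$$g_j(x,s,u)=R\,\phi_j(x,R,u),\qquad R=R_0(x)/s,\quad 0<s<1 .$$
These maps cover exactly $E_x\cap\{|e|>R_0(x)\}$. We have $|g_j|=R$ and
$$D_xg_j=R\Big(D_x\phi_j+(\phi_j+R\,\partial_R\phi_j)\frac{DR_0}{R_0}\Big),$$
which gives the required estimate.

For the rest of $E_x$, apply Theorem 3.1 and Lemma 3.3 to $\{e/R_0(x):e\in E_x,\ |e|\le R_0(x)\}$, and multiply the maps by $R_0(x)$. Generically, their derivatives in $x$ are locally bounded, uniformly in $u$. Add a dummy variable $s\in(0,1)$.

Finally, split the base according to which of the two parts of $E_x$ are empty, and take interiors. On each piece keep the maps covering the nonempty parts. Translate their domains so that they are disjoint, and let $O$ be the union. ∎

## 4. Algorithm of reduction

### 4.1. Reduction in the state space

Let $Z\subset\mathbb R^n$ be definable. We remove strata from $Z$ in order of decreasing dimension.

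**Step $d\ge1$.** Suppose that the remaining set has dimension $d$, and decompose it into $C^{k+1}$ cells. For each cell $S$ of dimension $d$, write the family
$$E_x=\{(p,L(x,p)):(x,p)\in M\cap TS\}$$
in the chart of $S$, and apply Proposition 3.4. Decompose the resulting open sets into cells, and remove from $S$ the parts corresponding to open cells.

These parts are strata. They are open in $S$, so they have the same tangent spaces as $S$. Hence $g=(f,\ell)$ is an explicit form on each of them, once dummy controls are added. What remains has dimension less than $d$.

**Step $0$.** Each remaining point $x$ is a stratum. If $(x,0)\in M$, take $O=\mathbb R^{n+2}$, $f=0$ and $\ell=L(x,0)$. Otherwise take $O=\emptyset$.

This proves the following.

**Proposition 4.1.** *Every definable $Z\subset\mathbb R^n$ has a finite partition into strata with explicit forms.*

**Remark 4.2.** Before applying Proposition 3.4 to a cell, we may replace that cell by any large open subset of it. The discarded part is treated in later steps.

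### 4.2. Reduction in the cotangent bundle

Fix an admissible $\bar x$. Let $N\subset T\mathbb R^{n+3}$ be the definable set whose fibre over $w=(x,y,\sigma,\tau)$ is
$$N_w=\{v\,(p,\ L(x,p),\ |p|+|L(x,p)|,\ 1):(x,p)\in M,\ v>0\}.$$
Then
$$\bar w(t)=\Big(\bar x(t),\ \int_0^tL,\ \int_0^t(|\dot{\bar x}|+|L|),\ t\Big),$$
with $L$ evaluated along $\bar x$, is a trajectory of $N$.

**Definition 4.3.** A *lift* of $\bar w$ over a nonempty open interval $I$ consists of the following data.

(a) A definable $C^k$ system $f:\Omega\times O\to\mathbb R^d$, with $\Omega\subset\mathbb R^d$ and $O$ open. It satisfies (2.1) with $g=f$, and each $f(z,O)$ is invariant under positive scalars.

(b) A definable $C^k$ map $P:\Omega\to\mathbb R^{n+3}$ with $DP(z)f(z,u)\in N_{P(z)}$ for all $z,u$.

(c) A locally absolutely continuous solution $\bar z$ of $\dot z=f(z,\bar u)$ on $I$, with $\bar u$ measurable and $P\circ\bar z=\bar w$.

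(d) A definable involutive $C^3$ subbundle $\Delta\subset T\Omega$ that contains all the vectors $f(z,u)$ and on which $DP$ has constant rank $\rho$.

We call $\rho$ the *rank* of the lift.

Every interval contains a subinterval over which a lift exists. Indeed, apply Theorem 2.3, whose proof uses only Proposition 4.1, to $N$ with zero Lagrangian. Choose a subinterval on which $\bar w$ stays in one stratum, let $P$ be the inverse of its chart, and take $\Delta=T\Omega$.

**Proposition 4.4.** *Every nonempty open interval $I_0\subset(0,1)$ contains times $t_0<t_1$ with the following property. The system of some lift has a trajectory $z$ on $[t_0,t_1]$, with piecewise constant control, such that $P(z(t_i))=\bar w(t_i)$ for $i=0,1$.*

*Proof.* Among all lifts over subintervals $I$ of $I_0$, choose one of least rank $\rho$. We have $\rho\ge1$, because the last component of every vector of $N$ is positive.

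*The alternative.* By the Frobenius and constant rank theorems, after shrinking $I$ we can arrange the following. The arc $\bar z(I)$ lies in a foliation chart of $\Delta$, and hence in one plaque $\Lambda$. The image $P(\Lambda)$ is a submanifold of dimension $\rho$, for which a linear map $A:\mathbb R^{n+3}\to\mathbb R^\rho$ is a chart. Every trajectory that starts on $\Lambda$ and stays in the foliation chart remains on $\Lambda$.

Apply Lemma 5.1 to the map $A\circ P$ on intervals $[t_0,t_1]\subset I$. Its integrability hypothesis follows from (2.1) and (2.2). If alternative (ii) holds on one of these intervals, we are done, since $A$ is injective on $P(\Lambda)$. Suppose then that (i) holds on all of them. We construct a lift of smaller rank.

*Choice of covectors.* The solutions of $\dot\psi=-\psi D_zf(\bar z,\bar u)$ on $I$ form a vector space of dimension $d$. For a compact interval $K\subset I$ of positive length, let $C(K)$ be the set of solutions such that, for almost every $t\in K$,
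$$\psi f(\bar z,u)\le\psi f(\bar z,\bar u)\qquad\text{for all }u\in O .$$
The right side is then zero, because $f(\bar z,O)$ is a cone.

The set $C(K)$ grows when $K$ shrinks. Choose $K$ so that $\dim\operatorname{span}C(K)$ is maximal. This span is then the same for all subintervals of $K$. Let $\bar\psi^1,\dots,\bar\psi^r\in C(K)$ be a basis of it. For $t$ in the interior of $K$, alternative (i) on $[\min K,t]$ gives $\lambda_t\ne0$ with
$$\lambda_tA\,DP(\bar z(t))\in\operatorname{span}\{\bar\psi^1(t),\dots,\bar\psi^r(t)\}. \tag{4.1}$$

*A new implicit system.* Let $Z=\Omega\times(\mathbb R^{d*})^r$, with points $\zeta=(z,\psi^1,\dots,\psi^r)$ and projection $\Pi(\zeta)=z$. Let $N'_\zeta$ consist of the vectors
$$X=v\,\big(f(z,u),-\psi^1D_zf(z,u),\dots,-\psi^rD_zf(z,u)\big), \tag{4.2}$$
where $v>0$ and $u\in O$ satisfies
$$\psi^if(z,u')\le0=\psi^if(z,u)\qquad\text{for all }i\text{ and all }u'\in O. \tag{4.3}$$
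The set $N'$ is definable and its fibres are cones. The arc $\bar\zeta=(\bar z,\bar\psi^1,\dots,\bar\psi^r)$ is a trajectory of $N'$ on $K$.

On a $C^{k+1}$ cell $S\subset Z$, let $\theta^i$ be the restriction of the form $\psi^i\,dz$, and put
$$\Delta'=\{X\in TS:\ D\Pi\,X\in\Delta,\ \ \theta^i(X)=0,\ \ \iota_Xd\theta^i=0\ \text{ for all }i\}.$$
This field of subspaces is definable. On a large open subset of $S$ it is therefore a $C^3$ subbundle on which $D(P\circ\Pi)$ has locally constant rank.

It is involutive there. If $X,Y$ are sections, they annihilate the pullbacks of the local first integrals of $\Delta$, and so does $[X,Y]$. Cartan's formula gives $\mathcal L_X\theta^i=0$ and $\mathcal L_Xd\theta^i=0$. Hence $\iota_{[X,Y]}=\mathcal L_X\iota_Y-\iota_Y\mathcal L_X$ annihilates both $\theta^i$ and $d\theta^i$.

Apply Proposition 4.1 to $Z$ and $N'$, with zero Lagrangian. By Remark 4.2 we may assume that these properties of $\Delta'$ hold on every stratum. On some open subinterval of $K$, the arc $\bar\zeta$ stays in one stratum $S$ and is a trajectory of its explicit form. The control set of this form is not empty, so $N'_\zeta\ne\emptyset$ for every $\zeta\in S$. Thus the inequalities in (4.3) hold throughout $S$.

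We claim that $N'\cap TS\subset\Delta'$. Let $X\in T_\zeta S$ be given by (4.2) and (4.3). Then $D\Pi\,X=vf(z,u)\in\Delta$ and $\theta^i(X)=0$. For this fixed $u$, the function $h^i=\psi^if(z,u)$ is nonpositive on $S$ and vanishes at $\zeta$. So $dh^i$ vanishes on $T_\zeta S$, and
$$d\theta^i(X,Y)=-v\,dh^i(Y)=0\qquad\text{for all }Y\in T_\zeta S .$$
This proves the claim.

The explicit form on $S$, together with $P'=P\circ\Pi$, $\bar\zeta$ and $\Delta'$, is therefore a lift. At $\bar\zeta(t)$ we have $DP'(\Delta')\subset DP(\Delta)$. The covector $\lambda_tA$ vanishes on the first space, by (4.1) and the definition of $\Delta'$. It does not vanish on the second, which $A$ maps onto $\mathbb R^\rho$. The new lift has rank less than $\rho$, a contradiction. ∎

## 5. Appendix

### 5.1. Proof of main results

*Proof of Theorem 2.3.* Existence is Proposition 4.1 with $Z=\mathbb R^n$.

Let $x$ be a trajectory. Almost every $t\in x^{-1}(S_i)$ is a point of differentiability that is not isolated in $x^{-1}(S_i)$. Taking difference quotients within this set gives $\dot x(t)\in T_{x(t)}S_i$. Choose a definable right inverse of $\chi_i:S_i\times O_i\to M\cap TS_i$. It is Borel, so composing it with $(x,\dot x)$ gives a measurable control. The converse and the equality of the Lagrangians follow from Definition 2.1.

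The finitely many sets $x^{-1}(S_i)$ are locally closed and cover $[0,1]$. A locally closed set has nowhere dense boundary. Hence the union of their interiors is dense. ∎

*Proof of Theorem 2.4.* (a) Let $[t_0,t_1]\subset I$. In the chart of $S$, consider the system
$$\dot x=vf(x,u),\qquad \dot y=v\ell(x,u)+w^2,\qquad \dot\tau=v,$$
with controls $(u,v,w)\in O\times(0,\infty)\times\mathbb R$. Take the reference control $(\bar u,1,0)$, with $\bar\tau(t)=t$. By (2.1) and (2.2), the field and its state derivative are bounded in a tube around the reference trajectory by $C(1+|\dot{\bar x}|+|L(\bar x,\dot{\bar x})|)$. This function is integrable, so Lemma 5.1 applies with $P$ the identity.

Alternative (ii) would give arbitrarily close trajectories with the same final $x$ and $\tau$ and a smaller final $y$. The arc $x\circ\tau^{-1}$ would be a trajectory of $M$, uniformly close to $\bar x$, with the same endpoints and smaller cost. So (i) holds.

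Write its covector as $(\psi,\psi_0,-h)$. Then $\psi_0$ and $h$ are constant, and (2.3) holds. For almost every $t$, the function
$$v\big(H^{\psi_0}(\bar x,\psi,u)-h\big)+\psi_0w^2$$
is maximal at $(\bar u,1,0)$. This gives $\psi_0\le0$ and (2.4), with value $h$. If $(\psi_0,\psi)$ vanished at one time, it would vanish identically. Then $h=0$ as well, which is excluded.

Now exhaust $I$ by compact intervals. Extend the corresponding pairs to $I$ by the linear equation (2.3), and give them norm one at a fixed time. A subsequence converges locally uniformly to a nonzero solution. Condition (2.4) and the constancy of its value pass to the limit. Finally, rescale so that $\psi_0\in\{0,-1\}$.

(b) Put $\bar y(t)=\int_0^tL(\bar x,\dot{\bar x})$ and $\bar z=(\bar x,\bar y)$. Almost every $t\in\bar x^{-1}(S)$ is a limit from the right of points of $\bar x^{-1}(S)$, and is such that $e=\dot{\bar z}(t)$ exists and belongs to $g(\bar x(t),O)$. Fix such a $t$ and work in the chart of $S$. Let $G$ be the convex hull of the vectors $g(\bar x(t),u)+(0,w^2)$. If $e$ is not interior to $G$, a supporting covector is the required pair.

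Otherwise, $G$ contains a simplex containing a closed ball $B(e,3\delta)$. The points $\eta$ of this ball are then convex combinations of finitely many fixed vectors $g(\bar x(t),u_j)+(0,w_j^2)$, with continuous coefficients $\alpha_j(\eta)$. Starting at $\bar z(t)$, use the controls $(u_j,w_j)$ in succession for the times $s\alpha_j(\eta)$. The endpoint is continuous in $\eta$ and equals $\bar z(t)+s\eta+o(s)$, uniformly in $\eta$.

By Brouwer's theorem these endpoints cover $\bar z(t)+sB(e,2\delta)$ for small $s$. For small $s$ with $\bar x(t+s)\in S$, this set contains $\bar z(t+s)-(0,s\delta)$. This contradicts local minimality. ∎

*Proof of Theorem 2.5.* Let $z$ be given by Proposition 4.4. Then $w=P\circ z$ is a piecewise $C^k$ trajectory of $N$. Its last component $\tau$ has positive derivative on each closed piece, and $\tau(t_i)=t_i$. The $x$-component of $w\circ\tau^{-1}$ is therefore a piecewise $C^k$ trajectory of $M$ on $[t_0,t_1]$. It has the same endpoints as $\bar x|_{[t_0,t_1]}$, and the same integrals of $L$ and of $|\dot x|+|L|$.

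Suppose the structure has analytic cell decomposition. Decompose $\Omega$ into analytic cells on which $P$ and the finitely many fields used are analytic. Near each time of an open dense set, the control is constant and $z$ stays in one cell. In the chart of that cell, $z$ solves an analytic differential equation. So the new arc is analytic on an open dense set.

Now enumerate the open subintervals of $(0,1)$ with rational endpoints. Whenever one of them is disjoint from the compact intervals already chosen, choose inside it an interval $K_\nu=[t_0,t_1]$ as above, so short that
$$\int_{K_\nu}\big(|\dot{\bar x}|+|L(\bar x,\dot{\bar x})|\big)<\varepsilon/3 .$$
The $K_\nu$ are disjoint and their interiors have dense union. Let $p$ be the velocity of the new arc on each $K_\nu$, and $p=\dot{\bar x}$ elsewhere.

Since the integrals of $|\dot x|+|L|$ are preserved, $p$ is integrable. The arc $x(t)=a+\int_0^tp$ equals the new arc on each $K_\nu$ and equals $\bar x$ elsewhere. For the same reason $L(x,\dot x)$ is integrable. Thus $x$ is admissible, $J(x)=J(\bar x)$ and $\|x-\bar x\|_\infty\le2\varepsilon/3$. It has the stated regularity.

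If $\bar x$ solves $\mathcal P$, so does $x$. If $\bar x$ is a strict strong local minimum and $\varepsilon$ is small, then $x=\bar x$. ∎

*Proof of Theorem 2.6.* The conditions defining $\Sigma_d$ are first-order and open. So $\Sigma_d$ is definable and open in $Z_d$. Suppose that $\dim Z_d\le d$, and apply Proposition 4.1 to $Z_d$. Outside a set of dimension less than $d$, the set $Z_d$ coincides locally with a stratum of dimension $d$. There (2.2) gives (2.5). Hence $\dim Z_{d-1}\le d-1$, and by induction $Z_{-1}=\emptyset$. The density statement follows as in Theorem 2.3.

For the second part, let $\kappa$ be the nearest point retraction onto $S$. It is a $C^2$ submersion from a neighborhood of $S$. Put
$$\Gamma(x)=\{(q,l):(D\kappa(x)q,\ l)\in E_{\kappa(x)}\}.$$
The graph of $\Gamma$ is closed over this neighborhood. Its values are nonempty near $\bar x([t_0,t_1])$, because (2.5) makes $\{x:E_x\neq\emptyset\}$ open and closed in $S$.

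The map $\Gamma$ also satisfies (2.5). Given $(q,l)\in\Gamma(x)$, use (2.5) to choose $(p',l')\in E_{\kappa(x')}$ close to $(D\kappa(x)q,l)$. The tangent vector $p'-D\kappa(x')q$ has norm at most $C(1+|q|+|l|)|x'-x|$. Adding to $q$ its least-norm preimage under $D\kappa(x')$ gives the required $(q',l')\in\Gamma(x')$. The constants are uniform along the compact arc.

If $(\dot x,\dot y)\in\Gamma(x)$, then $\kappa\circ x$ is a trajectory of $M$ with cost $y(t_1)-y(t_0)$. So Theorem 5.2 applies to $(\bar x,\bar y)$, with $\mu=C(1+|\dot{\bar x}|+|\dot{\bar y}|)$. It gives an arc $(\psi,\psi_0)$. Here $\psi_0\le0$ is constant, because $\Gamma$ does not depend on $y$.

The set $\Gamma(\bar x)$ is the sum of $E_{\bar x}$ and the normal space of $S$. The maximum condition therefore makes $\psi$ tangent to $S$ and gives (2.4). By the Lipschitz estimate, normal vectors $(\eta,\psi,\psi_0)$ to the graph along the arc satisfy $|\eta|\le\mu(t)|(\psi,\psi_0)|$. Gronwall's lemma shows that $(\psi,\psi_0)$ never vanishes.

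Finally, the graph of $\Gamma$ is the preimage of $E$ under the $C^1$ retraction $T\kappa\times\mathrm{id}$ onto $TS\times\mathbb R$. In local coordinates that make this retraction a linear projection, the graph is the product of $E$ with a vector space. At points of $E$, its normal cone is thus contained in $\operatorname{Nor}_E$. ∎

### 5.2. Pontryagin maximum principle

The following alternative is classical in substance. See [3] for the relation between extremals and reachability by piecewise constant controls. We include a proof because our reference control may leave every compact subset of $O$.

**Lemma 5.1.** *Let $f:\Omega\times O\to\mathbb R^d$ and $P:\Omega\to\mathbb R^\rho$ be $C^1$, with $\Omega$ and $O$ open. Let $\bar z$ be an absolutely continuous solution of $\dot z=f(z,\bar u)$ on $[t_0,t_1]$, with $\bar u$ measurable. Suppose that, for some $\delta>0$ and $\mu\in L^1$,*
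$$|f(z,\bar u(t))|+|D_zf(z,\bar u(t))|\le\mu(t)\qquad\text{when }|z-\bar z(t)|\le\delta .$$
*Then at least one of the following holds.*

*(i) There is $\lambda\ne0$ such that the solution of $\dot\psi=-\psi D_zf(\bar z,\bar u)$ with $\psi(t_1)=\lambda DP(\bar z(t_1))$ satisfies $\psi f(\bar z,\bar u)=\max_{u\in O}\psi f(\bar z,u)$ a.e.*

*(ii) For each $\varepsilon>0$, the points $P(z(t_1))$ cover a neighborhood of $P(\bar z(t_1))$, as $z$ ranges over the trajectories with piecewise constant control, $z(t_0)=\bar z(t_0)$ and $\|z-\bar z\|_\infty<\varepsilon$.*

*Proof.* Let $\Phi(t)$ be the transition matrix from $t$ to $t_1$ of the linearized equation. For a subinterval $K$ and $u\in O$, put
$$\xi(K,u)=DP(\bar z(t_1))\int_K\Phi(t)\big[f(\bar z,u)-f(\bar z,\bar u)\big]dt .$$
If these vectors do not positively span $\mathbb R^\rho$, some $\lambda\neq0$ is nonpositive on all of them. Lebesgue differentiation, for a countable dense set of $u$, gives (i).

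Otherwise finitely many $\xi_j=\xi(K_j,u_j)$ positively span $\mathbb R^\rho$. Write the basis vectors and their opposites as nonnegative combinations of the $\xi_j$. This gives continuous, positively homogeneous functions $\alpha_j(\eta)\ge0$ with $\sum_j\alpha_j(\eta)\xi_j=\eta$. For small $\eta$, let $z_\eta$ solve
$$\dot z=f(z,\bar u)+\sum_j\alpha_j(\eta)\mathbf 1_{K_j}(t)\big[f(z,u_j)-f(z,\bar u)\big],\qquad z(t_0)=\bar z(t_0). \tag{5.1}$$
Gronwall's lemma and dominated convergence give
$$\|z_\eta-\bar z\|_\infty=O(|\eta|),\qquad P(z_\eta(t_1))=P(\bar z(t_1))+\eta+o(|\eta|).$$
Fix $r>0$ so small that, for $|\eta|\le r$, the last error is at most $r/4$, $\sum_j\alpha_j\le1$, and $\|z_\eta-\bar z\|_\infty<\min(\varepsilon,\delta)/2$.

We now make two approximations. First, there are step functions $\tilde u$ with values in $O$ for which
$$\int_{t_0}^{t_1}\sup_{|z-\bar z(t)|\le\delta}|f(z,\tilde u)-f(z,\bar u)|\,dt$$
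is arbitrarily small. To find them, replace $\bar u$ by a fixed value wherever it leaves a large compact subset of $O$. Then approximate in measure by step functions with values in that compact set. By Gronwall's lemma, applied with the integrable Lipschitz constant of (5.1), replacing $\bar u$ by $\tilde u$ changes $z_\eta$ arbitrarily little, uniformly in $\eta$.

The right side of (5.1) is now a convex combination of finitely many $C^1$ fields, with piecewise constant coefficients. Divide the intervals of constancy into short pieces. On each piece use these fields in a fixed order, for the fractions of time given by their coefficients. The resulting trajectories depend continuously on $\eta$. As the mesh tends to zero, they converge to the solutions of the averaged equation, uniformly in $t$ and $\eta$.

We obtain trajectories $\tilde z_\eta$ as in (ii) for which $\Psi(\eta)=P(\tilde z_\eta(t_1))-P(\bar z(t_1))$ is continuous and satisfies $|\Psi(\eta)-\eta|\le r/2$ on $|\eta|\le r$. By Brouwer's theorem, the image of $\Psi$ contains the ball of radius $r/2$. ∎

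Theorem 2.6 also uses the following special case of the extended Euler–Lagrange condition [20, Theorem 7.4.1]; see also [11].

**Theorem 5.2.** *Let $\bar z$ be a strong local minimizer of the last coordinate of $z(t_1)$ among the solutions of $\dot z\in\Gamma(z)$ for which $z(t_0)$ and the other coordinates of $z(t_1)$ are fixed. Suppose that $\Gamma$ has nonempty values and closed graph over a neighborhood of the arc. Suppose also that there are $\delta>0$, $\beta\ge0$ and $\mu\in L^1$ such that*
$$\Gamma(z)\cap B(\dot{\bar z}(t),R)\subset\Gamma(z')+B\big(0,(\mu(t)+\beta R)|z-z'|\big)$$
*for almost every $t$, all $R\ge0$ and all $z,z'\in B(\bar z(t),\delta)$. Then there is an absolutely continuous $\psi\not\equiv0$, whose last coordinate is nonpositive at $t_1$, such that a.e.*
$$\dot\psi\in\operatorname{co}\{\eta:(\eta,\psi)\in\operatorname{Nor}_{\operatorname{graph}\Gamma}(\bar z,\dot{\bar z})\},\qquad \psi\dot{\bar z}=\max_{q\in\Gamma(\bar z)}\psi q .$$
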